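# Shortest Runs of the Alternating Method for Stochastic Linear Programming with Simple Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qi's method for simple recourse alternates a linear subprogram, in which the output is fixed, with a convex subprogram on $m+k$ of the $n$ columns. These columns must include the current support and are otherwise a matter of choice. We ask how short a run can be under the best choices when $r$ further columns are admitted. The answer changes at $r=n/4$. For $r\ge n/4$, every problem whose feasible subprograms are solvable has a run of at most $n/2+1$ iterations. For fixed $\varepsilon>0$ and $r\le(1/4-\varepsilon)n$, there are problems with one uniformly distributed demand on which every run from the mean demand takes $2^{\Omega(\sqrt n)}$ iterations; their data are not of polynomial size. For $r\le(1/8-\varepsilon)n$, which includes the original method, data of polynomial size force $2^{\Omega(n)}$ iterations. If the linear subprograms are left out, both families can be solved by $n/2+1$ suitably chosen convex subprograms with $\varepsilon n$ further columns.

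## 1. Introduction

A stochastic linear program with simple recourse has the deterministic equivalent

$$
\min\ cx+\phi(w)\quad\text{s.t.}\quad Ax=b,\quad Tx=w,\quad x\ge0, \tag{EDP}
$$

where $x\in\mathbb R^n$, $b\in\mathbb R^k$, $w\in\mathbb R^m$, and

$$
\phi(w)=\sum_{i=1}^m E\,[\,q_i^+(\xi_i-w_i)_+ + q_i^-(w_i-\xi_i)_+\,].
$$

The activities $x$ produce an output $w$, which is compared with a random demand $\xi$ of finite mean. Shortage and surplus are charged at the rates $q^+$ and $q^-$. We assume $q^++q^-\ge0$, so that $\phi$ is convex.

Qi [12] solves (EDP) by alternating two steps. One minimizes over $x$ with $w$ fixed. The other minimizes over $(x,w)$ using only $m+k$ columns, among them the support of the current $x$. He proves finite convergence and remarks that the method resembles pivoting, except that several columns may change at once. This suggests a question of Hirsch type. Can the columns always be chosen so that the run is short? If not, how many more columns are needed? We show that, in the worst case, $(1/4+o(1))n$ more columns are necessary and sufficient for runs of polynomial length.

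When $m=1$ and only optimal bases are chosen, the method traces a parametric linear program. Such paths can be exponentially long [11] [16], even for every auxiliary objective [3]. These results do not answer our question, since the method may leave the path and rejoin it much later. Exponential bounds for all pivot rules are known for the active-set method with single-element updates, on nonconvex problems [1] [6]. For Wolfe's method on convex problems they are known for particular rules [4] [7].

Our bounds hold for every rule, for a convex or even linear objective, and with linearly many columns entering at once. No such bound is possible for pure pivoting on a linear objective, where monotone paths of quasi-polynomial length exist [10]. The cause here is the linear subprogram. It keeps returning the method to points whose supports are far from the support of every appreciably better point.

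In Section 2, we state the algorithm and prove the upper bound. Sections 3 and 4 prepare the examples, which are assembled in Section 5. Section 6 contains the threshold theorem.

## 2. The Enlarged Algorithm

Write $K=m+k$ and $\operatorname{supp}(x)=\{i: x_i\ne0\}$. We assume that $\binom AT$ has rank $K$.

**Definition 2.1** The *linear subprogram* $L(w)$ is (EDP) with $w$ fixed. For $\ell\subseteq\{1,\dots,n\}$, the *convex subprogram* $C(\ell)$ is (EDP) with the restriction $\operatorname{supp}(x)\subseteq\ell$. The same symbols denote their optimal values. ∎

We assume that (EDP) and all its feasible subprograms are solvable.

**Algorithm 2.2** Fix an integer $r\ge0$ and a point $w^0$ for which $L(w^0)$ is feasible. For $j=0,1,\dots$, do the following.

1. Take a basic optimal solution $x^j$ of $L(w^j)$. Stop if $(x^j,w^j)$ solves (EDP).
2. Choose $\ell^j\supseteq\operatorname{supp}(x^j)$ with $|\ell^j|\le K+r$. Let $w^{j+1}$ be the output of an optimal solution of $C(\ell^j)$.

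A sequence of such choices is a *run*. Its *length* is the number of executions of step 2. ∎

The method of [12] is the case $r=0$. The counting in the next proof is that of Johnson's bound for codes of constant weight [9].

**Theorem 2.3** Let $\kappa=K(n-K)/n$. If $r+1>\kappa$, then from every feasible $w^0$ there is a run of length at most
$$1+\frac{2\kappa}{r+1-\kappa}.$$

**Proof** Always choose $\ell^j$ so as to minimize $C(\ell^j)$. We first show that
$$L(w^{j+1})\le C(\ell^j)<L(w^j).\tag{2.1}$$
The first inequality is immediate. For the second, let $(x^*,w^*)$ solve (EDP) and consider
$$\min\{ch:\ Ah=0,\ Th=w^*-w^j,\ h_i\ge0\text{ for }i\notin\operatorname{supp}(x^j)\}.$$
The vector $x^*-x^j$ is feasible, and an optimal dual solution of $L(w^j)$ is dual feasible. The columns in $\operatorname{supp}(x^j)$ are independent, so there is an optimal vertex $h$. The columns in $\operatorname{supp}(x^j)\cup\operatorname{supp}(h)$ are then independent, and there are at most $K$ of them. For small $\theta>0$, the point $x^j+\theta h$ is feasible. By convexity its cost is at most $(1-\theta)L(w^j)+\theta L(w^*)<L(w^j)$. This gives (2.1).

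Choose sets $S_j\supseteq\operatorname{supp}(x^j)$ of size $K$. If $i\ge j+2$, then
$$C(S_i\cup S_j)\le L(w^i)<L(w^{j+1})\le C(\ell^j).$$
Hence $S_i\cup S_j$ was too large to be chosen, and $|S_i\setminus S_j|\ge r+1$.

Suppose the run reaches $x^J$. Consider the $\nu=\lfloor J/2\rfloor+1$ sets $S_0,S_2,\dots$, and let $\nu_e$ of them contain column $e$. Since $\sum_e\nu_e=\nu K$,
$$\nu(\nu-1)(r+1)\le\sum_e\nu_e(\nu-\nu_e)\le\nu^2K-\nu^2K^2/n=\nu^2\kappa .$$
Thus $(\nu-1)(r+1-\kappa)\le\kappa$. As $J\le2\nu-1$, the bound follows. ∎

## 3. Code Polytopes

Consider a circuit whose wires $1,\dots,d$ are inputs and in which each later wire is a sum modulo 2 of earlier wires. A later wire together with its summands is a *check*. A *stopping set* is a set of wires that meets no check in exactly one wire. We apply Spielman's recursion [14] to stopping sets.

**Lemma 3.1** There are constants $\delta\in(0,1)$ and $\Delta\ge2$ with the following property. For every power of two $d$ there is a circuit with $M=4d$ wires and at most $\Delta$ summands per wire, in which every nonempty stopping set has at least $\delta M$ wires.

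**Proof** We use a standard consequence of the expansion of random biregular graphs [13]. There are $\alpha\in(0,1]$ and an integer $\Delta\ge2$ such that, for every even $h$, some bipartite graph has $h$ left vertices, $h/2$ right vertices of degree at most $\Delta$, and the following property: for every left set $S$ with $|S|\le\alpha h$, at least $2|S|$ right vertices have exactly one neighbor in $S$. (Small $h$ are covered by decreasing $\alpha$.) To *compress* $h$ wires means to form the $h/2$ sums prescribed by this graph.

We prove the lemma with $\delta=\alpha/4$. For $d=1$, take the input and three copies of it. For $d>1$, compress the inputs $X$ to a set $Y$ of $d/2$ wires. Apply the circuit for $d/2$ to $Y$, obtaining a set $Z\supseteq Y$ of $2d$ wires. Finally compress $Z$. There are $4d$ wires in all.

Suppose $S$ is a nonempty stopping set with $|S|<\alpha d$. Its earliest wire is an input. Some wire of $Y$ therefore has exactly one summand in $S$, and must lie in $S$. So $S\cap Z$ is a nonempty stopping set of the smaller circuit, and $|S\cap Z|\ge\alpha d/2$. The last compression then puts at least $2|S\cap Z|\ge\alpha d$ wires in $S$, a contradiction. ∎

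From now until the end of Section 5, fix $\varepsilon\in(0,1/16)$. Implied constants may depend on $\varepsilon$. Choose an integer $H$ with $(1-\varepsilon)^H\le\varepsilon$, and put
$$\gamma=\delta/2^{H+1},\qquad R=\lceil1/\varepsilon\rceil .$$

**Lemma 3.2** There is an integer $s$, independent of $d$, and a list of $M$ nonempty sets of at most $s$ wires, such that every set of at least $\gamma M$ wires is disjoint from at most $\varepsilon\gamma M$ members of the list.

**Proof** Form each member from $s$ independent uniform wires. The probability of failure is at most $4^M(1-\gamma)^{s\varepsilon\gamma M}$, which is less than 1 for large $s$. ∎

We call the members of this list *views*. A *pattern* of a view $I$ is a vector $a\in\{0,1\}^I$.

Let $\lambda_1,\dots,\lambda_d,\mu\in(0,1)$, put $\Lambda_j=\prod_{i>j}\lambda_i$, and suppose
$$\lambda_j\le\mu\Lambda_j\qquad(j=1,\dots,d).\tag{3.1}$$
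For $0\le t<2^d$, let $t_1,\dots,t_d$ be the binary digits of $t$, the most significant first. Let $u^t\in\{0,1\}^M$ be the wire values for these inputs, and put $v_t=\prod_j\lambda_j^{t_j}$. Then
$$v_0=1,\qquad v_{t+1}\le\mu v_t,\qquad v_{2^d-1}=\Lambda_0 .$$

**Definition 3.3** Let $P$ be the set of points $z=(v,u,y,p)$, with all coordinates in $[0,1]$, that satisfy the following conditions.

1. On each check, $u$ is a convex combination of 0-1 vectors of even weight.
2. $y_0=1$ and $v\ge y_d$. For $j=1,\dots,d$, both $y_j\ge\lambda_jy_{j-1}$ and $y_j\ge y_{j-1}-u_j$.
3. For each view $I$, $\ \sum_ap_{I,a}=1$ and $\sum_ap_{I,a}\,a=u|_I$, where $a$ runs over the patterns of $I$.

Let
$$P'=\bigcap_I\operatorname{conv}\bigcup_a\{z\in P: p_{I,a}=1\}\ \subseteq P .$$
The *level* of $z$ is $v$. We say that $z$ has *type* $t$ if $u=u^t$. ∎

Condition 1 is the decoding relaxation of [8]. The polytope $P$ has $O(d)$ variables and constraints. By Balas's description of the convex hull of a union [2], $P'$ is the projection of a polytope with $O(d^2)$ nonnegative variables and constraints: one takes a homogenized copy of $P$ for each pair $(I,a)$.

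Every point of $P$ has level at least $\Lambda_0$. A point of type $t$ has $p_{I,a}=1$ for $a=u^t|_I$, and so lies in $P'$. Points of type $t$ exist at every level in $[v_t,1]$, as one sees by taking $y_j=\prod_{i\le j}\lambda_i^{t_i}$.

Given $z\in P$ and $t$, write $e_i=|u_i-u_i^t|$. By condition 3,
$$e_i=\sum_{a:\ a_i\ne u_i^t}p_{I,a}\qquad(i\in I).\tag{3.2}$$
The next lemma is a quantitative form of the familiar link between such relaxations and stopping sets; compare [5] [8].

**Lemma 3.4** For every $z\in P$ and every $t$, at least $\delta M$ wires satisfy $e_i\ge(v_t-v)/(d\Delta^M)$.

**Proof** Let $\bar e=\max_ie_i$. Induction on condition 2 gives $y_j\ge\prod_{i\le j}\lambda_i^{t_i}-j\bar e$. Hence $\bar e\ge(v_t-v)/d$, and we may assume $\bar e>0$.

Adding $u^t$ modulo 2 preserves parity on each check. So on each check $e$ is also a convex combination of vectors of even weight, and none of its entries exceeds the sum of the others.

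The sets $S_j=\{i:e_i\ge\Delta^{-j}\bar e\}$, $0\le j\le M$, are nested and nonempty. Thus $S_j=S_{j+1}$ for some $j<M$. If a check met $S_j$ only in $i$, its other entries would sum to less than $\Delta\cdot\Delta^{-j-1}\bar e\le e_i$. So $S_j$ is a stopping set, and Lemma 3.1 applies. ∎

## 4. Sign Tests

We carry two cases along together.

| | $Q$ | $\lambda_j$ | $\mu$ | $\sigma$ |
|---|---|---|---|---|
| Case I | $P$ | $1-3^{-j}$ | $1-3^{-d}/2$ | $1/4$ |
| Case II | $P'$ | $\mu^{2^{d-j}}$ | $1/(2^{s+3}R)$ | $1/2$ |

In Case I we have $\Lambda_j\ge1-3^{-j}/2$ and $\lambda_j\le(1-3^{-j}/2)^2$, which gives (3.1). In Case II, (3.1) holds with equality.

**Theorem 4.1** There is $N_0=O(d)$ such that, for every $N\ge N_0$, there are linear functions $g_1,\dots,g_N$ of $z$, with integer coefficients, that have the following properties for every $t$ and every $z\in Q$ of type $t$.

(a) No $g_i$ vanishes at $z$.

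(b) If $z'\in Q$ has level at most $\mu v_t$, then $g_i(z)g_i(z')<0$ for at least $(\sigma-3\varepsilon)N$ indices $i$.

In Case I the coefficients have $O(d)$ bits.

**Proof** Put
$$\zeta=\frac{\Lambda_0}{d\Delta^M},\qquad\eta=\frac{\mu(1-\mu)\zeta}{2^sM},\qquad W=\lfloor2R/\eta\rfloor+1 .$$
Choose a view $I$ uniformly, and form the random function
$$g=\sum_aU_aW_a\,p_{I,a}.$$
The $U_a$ are independent and uniform in $\{\pm1,\dots,\pm R\}$. The weights $W_a$ are drawn independently of the $U_a$, as follows.

- In Case I, the numbers $W,W^2,\dots,W^{2^{|I|}}$ are dealt to the patterns in uniformly random order. Here $\eta=2^{-O(d)}$, so the coefficients have $O(d)$ bits.
- In Case II, each $W_a$ independently equals $W$ with probability $\varepsilon$, and 1 otherwise.

Fix $t$, $z$ and $z'$ as in the theorem. Write $*$ for the pattern $u^t|_I$, and $p_a$ for the coordinate $p_{I,a}$ of $z'$. We have $g(z)=U_*W_*\ne0$. Say that $*$ is *dominated* if
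$$W_ap_a>2RW_*p_*\quad\text{for some }a\ne *.$$
We claim that this event has probability at least $2\sigma-3\varepsilon$.

*The claim in Case I.* By Lemma 3.4, at least $\delta M$ wires have $e_i\ge(1-\mu)\zeta$ at $z'$. The view $I$ contains such a wire with probability at least $1-\varepsilon$. By (3.2), some $a\ne*$ then has $p_a\ge\eta$. With probability $1/2$ we have $W_a\ge W\cdot W_*$, and then $*$ is dominated. This proves the claim.

*The claim in Case II.* Call a pattern of a view *present* if its coordinate in $z'$ is at least $\eta$. Join two wires $i,i'$ if they lie in a common view all of whose present patterns satisfy
$$a_i+u_i^t\equiv a_{i'}+u_{i'}^t\pmod2 .$$
Call a component of the resulting graph *large* if it has at least $\gamma M$ wires, and *small* otherwise.

Suppose first that the small components cover at least $\delta M$ wires. Merging them greedily, we obtain $2^H$ disjoint unions of components, each of size in $[\gamma M,2\gamma M)$. Since $2^H\le1/\gamma$, the view $I$ meets all of them with probability at least $1-\varepsilon$. It then contains $2^H$ pairwise unjoined wires. For these wires $i$, the vectors $(a_i+u_i^t\bmod2)_a$, indexed by the present patterns $a\ne*$ of $I$, are distinct. So there are at least $H$ such patterns. With probability at least $1-2\varepsilon$, one of them has weight $W$ while $W_*=1$. Then $*$ is dominated.

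Suppose instead that the small components cover fewer than $\delta M$ wires. There are at most $1/\gamma$ large components, so $I$ meets all of them with probability at least $1-\varepsilon$. We show that every such $I$ has
$$p_*\le2\mu.\tag{4.1}$$

Assume $p_*>2\mu$. Since $z'\in P'$, we can write $z'=\sum_ap_az^a$, where $z^a\in P$ has its coordinate $p_{I,a}$ equal to 1 whenever $p_a>0$. All coordinates are nonnegative, so $z^*\le z'/p_*$. In particular, $z^*$ has level less than $v_t/2$. Let $e^*$ be the vector $e$ of $z^*$. By Lemma 3.4, at least $\delta M$ wires have $e_i^*>\zeta/2$.

On the other hand, any pattern that is not present has coordinate less than $\eta/(2\mu)$ in $z^*$. By (3.2), joined wires therefore satisfy
$$|e_i^*-e_{i'}^*|\le2^s\eta/(2\mu)\le\zeta/(2M).$$
As $e^*$ vanishes on $I$, it is at most $\zeta/2$ on every large component. Fewer than $\delta M$ wires remain. This contradiction proves (4.1).

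By (4.1), some $a\ne*$ has
$$p_a\ge(1-2\mu)2^{-s}>2^{-s-1}=4R\mu\ge2Rp_* .$$
So $*$ is dominated whenever $W_*=1$. This completes the proof of the claim.

*Change of sign.* Fix $I$ and weights for which some $a$ dominates $*$. Let $Y=g(z')-U_*W_*p_*$. When all multipliers except $U_a$ are fixed, at most one value of $U_a$ gives $|Y|\le RW_*p_*$. So this inequality has probability at most $1/(2R)\le\varepsilon$. When it fails, $g(z')$ has the sign of $Y$. Since $U_*$ is symmetric and independent of $Y$,
$$\Pr[\,g(z)g(z')<0\,]\ge\tfrac12(2\sigma-3\varepsilon)(1-\varepsilon)\ge\sigma-2\varepsilon .$$

*Sampling.* The functions $g$ lie in a space of dimension at most $2^sM$. Each set $\{g:g(z)g(z')<0\}$ is a union of two intersections of two half-spaces. The family of all these sets thus has VC dimension $O(d)$. The theorem of Vapnik and Chervonenkis [15] says that, for a family of VC dimension $D$ and any $N$ exceeding a suitable multiple of $D$ depending only on $\varepsilon$, some sample of size $N$ gives every set a frequency within $\varepsilon$ of its probability. Such a sample satisfies (a) and (b). ∎

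## 5. The Examples

We must make the linear subprogram select points that have a type. For $\omega\in[\Lambda_0,1]$, let $t(\omega)$ be the least $t$ with $v_t\le\omega$. Put $\tau=(1-\mu)/R$. Call $\omega$ *clear* if it lies in none of the open intervals $((1-\tau)v_t,\ v_t)$.

Starting from $\omega_0=\omega$, define for $j=1,\dots,d$
$$
\begin{aligned}
\chi_j&=(\Lambda_j-\omega_{j-1})/(\tau\Lambda_j),\\
\beta_j&=\max(\chi_j,0)-\max(\chi_j-1,0),\\
\omega_j&=\max\big(\omega_{j-1},\ [\,\omega_{j-1}-(1-\beta_j)/\Lambda_0\,]/\lambda_j\big).
\end{aligned}\tag{5.1}
$$

**Lemma 5.1** If $\omega\in[\Lambda_0,1]$ is clear, then $\beta_1,\dots,\beta_d$ are the digits of $t=t(\omega)$.

**Proof** Suppose inductively that $\omega_{j-1}=\omega/\pi$, where $\pi=\prod_{i<j}\lambda_i^{t_i}\ge\Lambda_0$. The largest index $t'$ whose digits begin $t_1,\dots,t_{j-1},0$ has $v_{t'}=\pi\Lambda_j$. Hence $t_j=0$ exactly when $\omega_{j-1}\ge\Lambda_j$. In that event $\beta_j=0$, and $\omega_j=\omega_{j-1}$ because $\omega_{j-1}\le1/\Lambda_0$. Otherwise clearness gives $\omega_{j-1}\le(1-\tau)\Lambda_j$. Then $\beta_j=1$ and $\omega_j=\omega_{j-1}/\lambda_j$. ∎

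**Definition 5.2** The *base system* has variables $w,v\ge0$ with $w+v=3$, and $R$ *copies* numbered $\rho=0,\dots,R-1$. Copy $\rho$ consists of:

1. a point $z^\rho\in Q$ of level $v$;
2. the recursion (5.1) with input $(1-\tau)^\rho v$, in which each maximum is replaced by a nonnegative variable that is at least both of its arguments;
3. variables $o_j^\rho\ge\pm(u_j^\rho-\beta_j^\rho)$ for $j=1,\dots,d$.

We add slack variables and delete redundant equations. Let $n_0$ be the resulting number of variables.

The *full system* has in addition, for each $\rho$ and each $i\le N$, a *pair* of nonnegative variables with
$$x_{\rho i}^+-x_{\rho i}^-=g_i(z^\rho).$$
This system is $Ax=b$, $x\ge0$. We take $m=1$, and $Tx$ is the variable $w$. ∎

The pairs place no restriction on the base variables. The output ranges over $[2,\,3-\Lambda_0]$, so $T$ is independent of the rows of $A$. We have
$$n=n_0+2RN,\qquad RN\le K\le n_0+RN.\tag{5.2}$$

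Here $n_0=O(d)$ in Case I and $n_0=O(d^2)$ in Case II. For any large $n$ we can therefore choose a power of two $d$, with $d=\Theta(n)$ in Case I and $d=\Theta(\sqrt n)$ in Case II, so that
$$n_0\le\varepsilon n,\qquad N\ge N_0.\tag{5.3}$$
To make $2R$ divide $n-n_0$, we add to the base system fewer than $2R$ variables, each with an equation fixing it at zero.

The cost is obtained by the usual device for evaluating a circuit with a linear program. Let $c_1x,c_2x,\dots$ be the variables that replace the maxima, in their order of evaluation, followed by $\sum_{\rho,j}o_j^\rho$. Put $c=\sum_{i\ge1}\theta^ic_i$, with a rational $\theta>0$ so small that the following hold.

(i) For every elementary vector $h$ of the kernel of $\binom AT$, the number $ch$ has the sign of the first nonzero $c_ih$, if there is one.

(ii) Every slope of the piecewise linear function $w\mapsto\min\{cx:Ax=b,\ Tx=w,\ x\ge0\}$ has absolute value less than $1/4$.

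Up to scaling there are finitely many elementary vectors, and each slope is determined by a basis. So such a $\theta$ exists. By Cramer's rule, its size can be taken polynomial in that of $A$. In Case I all the data are thus of polynomial size.

By (i), every optimal solution of $L(w)$ minimizes $(c_1x,c_2x,\dots)$ lexicographically. Indeed, a step to a lexicographically better solution is a conformal sum of elementary vectors. One of these is a feasible direction with $ch<0$.

Finally, let $\xi$ be uniform on $[0,4]$, with $q^+=1$ and $q^-=0$. Then $\phi(w)=(4-w)^2/8$, whose slope is at most $-1/4$ on $[2,3]$. By (ii), the only optimal output is $w^*=3-\Lambda_0$. Each feasible subprogram is a linear or convex quadratic program bounded below, and so is solvable.

**Theorem 5.3** Let $0\le t\le2^d-3$. Let $x$ be an optimal solution of $L(w)$ with $w\le3-v_t$, and let $x'$ be any feasible point with $Tx'\ge3-v_{t+2}$. Then
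$$|\operatorname{supp}(x)\cup\operatorname{supp}(x')|>K+(\sigma/2-4\varepsilon)n .$$

**Proof** Let $v=3-w$. Since $(1-\tau)^R\ge\mu$, all the inputs $\omega^\rho=(1-\tau)^\rho v$ lie in $[v_{t+1},1]$.

At most one input is not clear. For if $(1-\tau)v_i<\omega^\rho<v_i$ and $\rho<\rho'<R$, then
$$\mu v_i\le(1-\tau)^Rv_i<\omega^{\rho'}<(1-\tau)v_i,$$
and this range meets none of the excluded intervals.

At $x$, every variable replacing a maximum equals that maximum. This follows in the order of evaluation from lexicographic optimality, because the true values are feasible together with any $z^\rho$ of level $v$ and large enough $o_j^\rho$. The last objective is then minimized separately in each copy.

Consider a copy with clear input, and let $t'=t(\omega^\rho)\le t+1$. Since $v_{t'}\le v$, the polytope $Q$ contains a point of type $t'$ and level $v$. By Lemma 5.1, that point allows all $o_j^\rho$ to be zero. So at $x$ the input wires of $u^\rho$ carry the digits of $t'$. Condition 1 of Definition 3.3 now forces $u^\rho=u^{t'}$, wire by wire.

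The points $z^\rho$ belonging to $x'$ have level at most $v_{t+2}\le\mu v_{t'}$. Theorem 4.1 therefore applies to at least $R-1$ copies. In each of them, every pair has a member in $\operatorname{supp}(x)$, and at least $(\sigma-3\varepsilon)N$ pairs have both members in $\operatorname{supp}(x)\cup\operatorname{supp}(x')$.

We use (5.2), (5.3) and $N\le\varepsilon n/2$. The size of the union exceeds $K$ by at least
$$
\begin{aligned}
(R-1)N(1+\sigma-3\varepsilon)-RN-n_0
&\ge(\sigma-3\varepsilon)\frac{n-n_0}2-\frac32N-n_0\\
&\ge\Big(\frac\sigma2-\frac72\varepsilon\Big)n .
\end{aligned}
$$
This is more than required. ∎

## 6. The Threshold Theorem

**Theorem 6.1 (Threshold Theorem)** Fix $\varepsilon\in(0,1/8)$.

(a) Under the assumptions of Section 2, if $r\ge n/4$, then from every feasible $w^0$ some run has length at most $n/2+1$. If $r\ge(1/4+\varepsilon)n$, some run has length at most $1+1/(2\varepsilon)$.

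(b) For every large $n$ there is a problem with $n$ activities, rational data and one uniformly distributed demand, on which every run from $w^0=E\xi$ with $r\le(1/4-\varepsilon)n$ has length at least $2^{\Omega(\sqrt n)}$.

(c) For every large $n$ there is a problem with $n$ activities, rational data of size polynomial in $n$ and one uniformly distributed demand, on which every run from $w^0=E\xi$ with $r\le(1/8-\varepsilon)n$ has length at least $2^{\Omega(n)}$.

The implied constants depend only on $\varepsilon$.

**Proof** Part (a) follows from Theorem 2.3, since $\kappa\le n/4$.

For (b) take Case II, and for (c) take Case I, each constructed with $\varepsilon/4$ in place of $\varepsilon$. We have $w^0=2=3-v_0$. Suppose $w^j\le3-v_{2j}$ and $2j\le2^d-3$. Any feasible point $x'$ of $C(\ell^j)$ satisfies
$$|\operatorname{supp}(x^j)\cup\operatorname{supp}(x')|\le K+r\le K+(\sigma/2-\varepsilon)n .$$
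By Theorem 5.3, $Tx'<3-v_{2j+2}$. Induction gives $w^j\le3-v_{2j}<w^*$ for all $j<2^{d-1}$. The run therefore has length at least $2^{d-1}$. Since $d=\Theta(\sqrt n)$ in Case II and $d=\Theta(n)$ in Case I, both bounds follow. ∎

The same problems admit short solutions once the linear subprogram is dropped.

**Theorem 6.2** Consider either problem constructed for Theorem 6.1, with $r\ge\varepsilon n$. Let $x^0$ be a basic optimal solution of $L(E\xi)$. Modify Algorithm 2.2 by taking an optimal solution of $C(\ell^j)$ itself as $x^{j+1}$. Then the sets $\ell^j$ can be chosen so that an optimum is reached after at most $n/2+1$ convex subprograms.

**Proof** The two columns of a pair are opposite, so a basic solution uses at most one of them. Let $x^*$ be a basic optimal solution of $L(w^*)$. Mark one column in each pair so that $x^*$ vanishes on the unmarked one.

Each $\ell^j$ will consist of all base columns and one column from each pair. By (5.2) and (5.3), its size is at most $K+r$. Choose $\ell^0$ of this form containing $\operatorname{supp}(x^0)$. If $x^{j+1}$ vanishes on some unmarked pair column in $\ell^j$, exchange that column for its partner to obtain $\ell^{j+1}$. This can happen at most $RN\le n/2$ times.

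Otherwise $x^{j+1}$ is positive on every unmarked pair column in $\ell^j$. Move its base variables a short way toward those of $x^*$. For a pair represented by its unmarked column, $g_i(z^\rho)$ keeps its strict sign. For a pair represented by its marked column, it has the required weak sign at both ends of the segment. So the move is feasible for $C(\ell^j)$. The objective is convex and depends only on the base variables. Since the move cannot lower it, $x^{j+1}$ is optimal for (EDP). ∎

**Remark 6.3** The lower bounds use only the feasibility of the point returned in step 2, and the fact that $\phi$ has slope at most $-1/4$ on $[2,3]$. With the start $w^0=2$, they thus hold for the linear function $\phi(w)=-w$. They also hold if step 2 is replaced by any $r$ feasible pivots from the columns of an optimal basis of $L(w^j)$. ∎

**Remark 6.4** Our examples have $K$ close to $n/2$, whereas [12] has $K\ll n$ in mind. Duplicating columns does not affect the count of supports in Theorem 5.3. So the original method can need $2^{\Omega(K)}$ iterations under every rule, with $n/K$ as large as desired. ∎

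**Remark 6.5** Part (a) of Theorem 6.1 asserts that short runs exist, and gives no efficient rule for finding them. The data in part (b) have a number of digits exponential in $\sqrt n$. We do not know whether data of polynomial size can force runs of superpolynomial length when $r/n$ is a constant between $1/8$ and $1/4$. ∎

## References

[1] E. Bach, Y. Disser, S. Huiberts and N. Mosis, "An unconditional lower bound for the active-set method in almost-linear programming", arXiv:2507.16648.

[2] E. Balas, "Disjunctive programming: properties of the convex hull of feasible points", Discrete Appl. Math. 89, pp. 3-44, 1998.

[3] A. E. Black and L. Xue, "Any proof of polynomial Hirsch must be completely incoherent", arXiv:2607.11628.

[4] J. A. De Loera, J. Haddock and L. Rademacher, "The minimum Euclidean-norm point on a convex polytope: Wolfe's combinatorial algorithm is exponential", arXiv:1710.02608.

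[5] A. G. Dimakis, A. A. Gohari and M. J. Wainwright, "Guessing facets: polytope structure and improved LP decoding", arXiv:0709.3915.

[6] Y. Disser and N. Mosis, "An unconditional lower bound for the active-set method on the hypercube", arXiv:2502.18019.

[7] Y. Disser and N. Mosis, "Wolfe's minimum-norm-point method generalizes the simplex method", arXiv:2611.12680.

[8] J. Feldman, M. J. Wainwright and D. R. Karger, "Using linear programming to decode binary linear codes", IEEE Trans. Inform. Theory 51, pp. 954-972, 2005.

[9] S. M. Johnson, "A new upper bound for error-correcting codes", IRE Trans. Inform. Theory 8, pp. 203-207, 1962.

[10] G. Kalai, "Upper bounds for the diameter and height of graphs of convex polyhedra", Discrete Comput. Geom. 8, pp. 363-372, 1992.

[11] K. G. Murty, "Computational complexity of parametric linear programming", Math. Programming 19, pp. 213-219, 1980.

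[12] L. Qi, "An alternating method for stochastic linear programming with simple recourse", Comp. Sci. Tech. Rept. #515, University of Wisconsin-Madison, 1983; Math. Programming Study 27, pp. 183-190, 1986.

[13] M. Sipser and D. A. Spielman, "Expander codes", IEEE Trans. Inform. Theory 42, pp. 1710-1722, 1996.

[14] D. A. Spielman, "Linear-time encodable and decodable error-correcting codes", IEEE Trans. Inform. Theory 42, pp. 1723-1731, 1996.

[15] V. N. Vapnik and A. Ya. Chervonenkis, "On the uniform convergence of relative frequencies of events to their probabilities", Theory Probab. Appl. 16, pp. 264-280, 1971.

[16] N. Zadeh, "A bad network problem for the simplex method and other minimum cost flow algorithms", Math. Programming 5, pp. 255-266, 1973.
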